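\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intdom}{int\,dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\title{Universal Lower Bounds on the Haraux Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

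\begin{document}
\maketitle

\begin{abstract}
The known lower bounds on the Haraux function $H_A$ of a maximally
monotone operator $A$ are expressed through a resolvent of $A$ or the
distance to its graph. We ask whether there are bounds that do not
involve $A$ at all, and we show that in $\RR^N$ they exist in integrated
form. The indicator of $\{H_A\leq\eps\}$ is the kernel of an operator on
$L^2$ of norm at most $(16\eps)^{N/2}$, for every $A$ and every $\eps$.
Consequently, the mean of $H_A$ at a random pair is bounded from below in
terms of the two conditional entropies of the pair. We also find the
exact asymptotics as $\eps\downarrow0$, with no regularity assumption on
$A$. The limit is maximized precisely by optimal transport maps, while
for fixed $\eps$ the identity is extremal only when $N=1$. A mean square
error bound for randomly perturbed monotone inclusions is given as an
application.
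\end{abstract}

\section{Introduction}
\label{sec:1}

Our setting is the Euclidean space $\XX=\RR^N$. Lebesgue measure, in any
dimension, is denoted by $\lambda$, and $\omega_N$ is the volume of the
unit ball of $\XX$. Additional notation is collected in
Section~\ref{sec:2}.

The \emph{Haraux function} of a maximally monotone operator
$A\colon\XX\to2^{\XX}$ is
\begin{equation}
\label{e:H}
H_A\colon\XX\times\XX\to[0,+\infty]\colon(x,u)\mapsto
\sup_{(y,v)\in\gra A}\pair{x-y}{v-u}.
\end{equation}
Its zero set is $\gra A$ \cite{Fitz}. For $\eps>0$, the sublevel set
\begin{equation}
S_A(\eps)=\{(x,u)\in\XX\times\XX\mid H_A(x,u)\leq\eps\}
\end{equation}
is the graph of the \emph{enlargement} $A^\eps$ of \cite{BIS}. The
inequality $H_A\geq0$ has been sharpened in \cite{PZ,Carl,BML} and, in a
framework that covers these works, by Combettes and Mayrand \cite{CM};
see \cite{Yang} for subsequent work in nonreflexive spaces. For linear
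kernels, their bound reads as follows.

\begin{proposition}[{\cite[Section~5]{CM}}]
\label{p:CM}
Let $A\colon\XX\to2^{\XX}$ be maximally monotone, let $W$ be a symmetric
positive definite matrix, let $(x,u)\in\XX\times\XX$, and set
$z=(W+A)^{-1}(Wx+u)$. Then $H_A(x,u)\geq\pair{x-z}{W(x-z)}$.
\end{proposition}

To use this bound, one must choose $W$ and evaluate a resolvent of $A$.
We ask whether $H_A$ admits a lower bound \emph{which is the same for all
maximally monotone operators}. At a single point the answer is no, since
that point may lie in $\gra A$. The meaningful form of the question is
whether $H_A$ can be small on a large set.

Proposition~\ref{p:CM} gives some information on this. Once $Wx+u$ is
fixed, the condition $H_A(x,u)\leq\eps$ confines $x$ to an ellipsoid.
Hence, for open sets $E$ and $F$,
\begin{equation}
\label{e:old}
\lambda\bigl(S_A(\eps)\cap(E\times F)\bigr)\leq
\omega_N\,\eps^{N/2}\,\frac{\lambda(W(E)+F)}{\sqrt{\det W}}.
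\end{equation}
With $W=\Id$, this is the argument applied to duality gaps in entropic
optimal transport in \cite{CPT,MS}. However, the right-hand side is not
controlled by the measures of $E$ and $F$. It is infinite for every $W$
when $E$ is dense and $F\neq\varnothing$, however small these sets are.

Our first objective is to show that the measures alone suffice. We prove
that, for all $f$ and $g$ in $L^2(\XX)$,
\begin{equation}
\label{e:main}
\int_{S_A(\eps)}|f(x)g(u)|\,dx\,du\leq(16\eps)^{N/2}\|f\|_2\|g\|_2.
\end{equation}
This leads to a lower bound of the desired kind. If $(X,U)$ is a random
pair with finite differential entropies, then
\begin{equation}
\label{e:up}
\EE H_A(X,U)\geq\frac{1}{8\pi e}
\exp\biggl(\frac{h(X\mid U)+h(U\mid X)}{N}\biggr).
\end{equation}
Both constants are optimal when $N=1$. We do not determine the optimal
constants for $N\geq2$. If one of the two marginals is log-concave, we
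determine the optimal constant in \eqref{e:up} up to a factor $4$ in
every dimension.

Our second objective is to describe $S_A(\eps)$ exactly as
$\eps\downarrow0$. For every maximally monotone $A$, with almost
everywhere derivative $A'$, we show that
\begin{equation}
\label{e:lim}
\lim_{\eps\downarrow0}\frac{1}{\omega_N(4\eps)^{N/2}}
\int_{S_A(\eps)}f(x)g(u)\,dx\,du
=\int_{\dom A}f(x)g(Ax)\sqrt{\det\frac{A'(x)+A'(x)^\top}{2}}\,dx.
\end{equation}
The right-hand side is the weighted pseudo-Riemannian volume of the graph
considered by Kim, McCann, and Warren \cite{KMW}.

Inequality \eqref{e:main} is established in Section~\ref{sec:3}, and the
entropy bounds in Section~\ref{sec:4}. Section~\ref{sec:5} contains the
proof of \eqref{e:lim} and the study of extremal operators. Perturbed
monotone inclusions are treated in Section~\ref{sec:6}, and open
questions are stated in Section~\ref{sec:7}.

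\section{Notation}
\label{sec:2}

We follow \cite{BC} for convex analysis and monotone operators. Functions
in $L^2(\XX)$ are taken to be Borel. For a Borel set
$S\subset\XX\times\XX$, we set
\begin{equation}
\nu(S)=\sup\biggl\{\int_Sf(x)g(u)\,dx\,du\;\bigg|\;
f\geq0,\ g\geq0,\ \|f\|_2\leq1,\ \|g\|_2\leq1\biggr\}.
\end{equation}
This is the norm on $L^2(\XX)$ of the integral operator with kernel
$1_S$, and of its transpose. Given $\delta>0$, we say, following
\cite{Ves}, that $S$ is \emph{$\delta$-monotone} if
$\pair{x-y}{u-v}\geq-\delta$ for all $(x,u)$ and $(y,v)$ in $S$.

Let $A\colon\XX\to2^{\XX}$ be maximally monotone. By Minty's theorem,
$J_A=(\Id+A)^{-1}$ is single-valued on $\XX$, $2J_A-\Id$ is nonexpansive,
$J_{A^{-1}}=\Id-J_A$, and $\gra A=\{(J_Ap,p-J_Ap)\mid p\in\XX\}$. The
function $H_A+\pair{\cdot}{\cdot}$ is a supremum of affine functions. In
particular, $H_A$ is lower semicontinuous, and convex in each variable.

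The set $\intdom A$ is convex and differs from $\dom A$ by a null set
\cite[Theorem~12.41]{RW}. By Mignot's theorem
\cite[Theorem~12.65]{RW}, it contains a Borel set $D_A$ of full measure
such that, for every $x\in D_A$, $Ax$ is a singleton and there is a matrix
$A'(x)$ with
\begin{equation}
\sup_{v\in Ay}\|v-Ax-A'(x)(y-x)\|=o(\|y-x\|)\quad\text{as }y\to x.
\end{equation}
The symmetric part of $A'(x)$ is positive semidefinite, and $\sigma_A(x)$
denotes the square root of its determinant.

The class of proper lower semicontinuous convex functions on $\XX$ is
$\Gamma_0(\XX)$. The \emph{Fenchel--Young function} of
$\varphi\in\Gamma_0(\XX)$ is
$L_\varphi(x,u)=\varphi(x)+\varphi^*(u)-\pair{x}{u}$. It satisfies
$L_\varphi\geq H_{\partial\varphi}$ \cite[Lemma~4.1]{CM}.

A random vector $Y$ has \emph{finite entropy} if it has a density $\rho$
and $\ln\rho(Y)$ is integrable. We then set $h(Y)=-\EE\ln\rho(Y)$.
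Conditional entropy is $h(X\mid U)=h(X,U)-h(U)$.

\section{Bounds on the sublevel sets of the Haraux function}
\label{sec:3}

The only property of $H_A$ needed in this section is the following
standard one.

\begin{lemma}
\label{l:pair}
Let $A\colon\XX\to2^{\XX}$ be maximally monotone, and let $(x,u)$ and
$(y,v)$ be in $\XX\times\XX$. Then
$\pair{y-x}{u-v}\leq2H_A(x,u)+2H_A(y,v)$. In particular, $S_A(\eps)$ is
$4\eps$-monotone for every $\eps>0$.
\end{lemma}
\begin{proof}
The convexity of $H_A+\pair{\cdot}{\cdot}$ yields
\[
0\leq H_A\Bigl(\frac{x+y}{2},\frac{u+v}{2}\Bigr)
\leq\frac{H_A(x,u)+H_A(y,v)}{2}+\frac{\pair{x-y}{u-v}}{4}.\qedhere
\]
\end{proof}

We begin with $N=1$. The proof uses a one-sided Haraux function of the
set itself.

\begin{lemma}
\label{l:1d}
Let $\delta>0$ and let $S\subset\RR\times\RR$ be compact and
$\delta$-monotone. Then $\nu(S)\leq2\sqrt\delta$.
\end{lemma}
\begin{proof}
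We may assume that $S\neq\varnothing$. Set
\begin{equation}
\label{e:tau}
\tau\colon\RR^2\to[0,+\infty[\;\colon(x,u)\mapsto
\max_{(y,v)\in S}\sqrt{(x-y)_+(v-u)_+}.
\end{equation}
This function is continuous, nondecreasing in $x$, and nonincreasing in
$u$. Hence both partial derivatives exist almost everywhere. Since $S$ is
$\delta$-monotone, $\tau\leq\sqrt\delta$ on $S$. The integral of the
derivative of a nondecreasing function over an interval does not exceed
its increment. Applying this between the extreme points of a section of
$S$, we obtain
\begin{equation}
\label{e:var}
\int1_S(x,u)\,\partial_1\tau(x,u)\,dx\leq\sqrt\delta
\quad\text{and}\quad
\int1_S(x,u)\,|\partial_2\tau(x,u)|\,du\leq\sqrt\delta
\end{equation}
for every $u$ and every $x$, respectively.

The set $S_0=S\cap\{\tau=0\}$ meets each line $x+u=\text{const}$ in at
most one point, so it is null. Let $(x,u)\in S\smallsetminus S_0$ be a
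point at which both partial derivatives exist, and let $(y,v)$ attain the
maximum in \eqref{e:tau}. Then $x>y$ and $v>u$. The function
$(x',u')\mapsto\tau(x',u')-\sqrt{(x'-y)(v-u')}$ is nonnegative near
$(x,u)$ and vanishes there. Therefore
$\partial_1\tau(x,u)=(v-u)/(2\tau(x,u))$ and
$\partial_2\tau(x,u)=-(x-y)/(2\tau(x,u))$. This shows that
\begin{equation}
4\,\partial_1\tau\,|\partial_2\tau|=1\quad\text{a.e. on }S.
\end{equation}
For nonnegative $f$ and $g$, the Cauchy--Schwarz inequality and
\eqref{e:var} now give
\[
\int_Sf(x)g(u)\leq
2\biggl(\int_Sf(x)^2|\partial_2\tau|\biggr)^{1/2}
\biggl(\int_Sg(u)^2\partial_1\tau\biggr)^{1/2}
\leq2\sqrt\delta\,\|f\|_2\|g\|_2.\qedhere
\]
\end{proof}

In higher dimensions, we pass from $x$ to $u$ one coordinate at a time.

\begin{proposition}
\label{p:Nd}
Let $\delta>0$ and let $S\subset\XX\times\XX$ be a $\delta$-monotone
Borel set. Then $\nu(S)\leq(4\delta)^{N/2}$.
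\end{proposition}
\begin{proof}
The closure of $S$ is $\delta$-monotone. By monotone convergence, we may
therefore assume that $S$ is compact. We argue by induction on $N$, the
case $N=1$ being Lemma~\ref{l:1d}. Let $N\geq2$, write $x=(x_1,x_2)$ and
$u=(u_1,u_2)$ in $\RR\times\RR^{N-1}$, and define the compact sets
\[
S_1=\{(x_1,u_1,u_2)\mid(\exists\,x_2)\;(x,u)\in S\},\qquad
S_2=\{(x_1,x_2,u_2)\mid(\exists\,u_1)\;(x,u)\in S\}.
\]
We have $\pair{x-y}{u-v}=(x_1-y_1)(u_1-v_1)+\pair{x_2-y_2}{u_2-v_2}$. The
second term vanishes if $u_2=v_2$, and the first if $x_1=y_1$. Hence, for
fixed $u_2$, the section of $S_1$ is $\delta$-monotone in $\RR\times\RR$.
Likewise, for fixed $x_1$, the section of $S_2$ is $\delta$-monotone in
$\RR^{N-1}\times\RR^{N-1}$.

Let $f$ and $g$ be nonnegative functions in $L^2(\XX)$, and set
\begin{align*}
\widetilde f(x_1,u_2)&=\int1_{S_2}(x_1,x_2,u_2)f(x_1,x_2)\,dx_2,\\
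\widetilde g(x_1,u_2)&=\int1_{S_1}(x_1,u_1,u_2)g(u_1,u_2)\,du_1.
\end{align*}
The induction hypothesis, applied for each $x_1$, gives
$\|\widetilde f\|_2\leq(4\delta)^{(N-1)/2}\|f\|_2$. Lemma~\ref{l:1d},
applied for each $u_2$, gives
$\|\widetilde g\|_2\leq(4\delta)^{1/2}\|g\|_2$. Since
$1_S(x,u)\leq1_{S_2}(x_1,x_2,u_2)1_{S_1}(x_1,u_1,u_2)$, we conclude that
\[
\int_Sf(x)g(u)\,dx\,du\leq\int\widetilde f\,\widetilde g\,dx_1\,du_2
\leq(4\delta)^{N/2}\|f\|_2\|g\|_2.\qedhere
\]
\end{proof}

\begin{theorem}
\label{t:main}
Let $A\colon\XX\to2^{\XX}$ be maximally monotone, let $\eps>0$, let $E$
and $F$ be Borel subsets of $\XX$ of finite measure, and let $f$ and $g$
be nonnegative functions in $L^2(\XX)$. Then the following hold:
\begin{enumerate}
\item $\nu(S_A(\eps))\leq(16\eps)^{N/2}$.
\item $\lambda(S_A(\eps)\cap(E\times F))\leq
(16\eps)^{N/2}\sqrt{\lambda(E)\lambda(F)}$.
\item $\int_{\XX}\lambda(F\cap A^\eps x)^2\,dx\leq(16\eps)^N\lambda(F)$.
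\item $\int_{\XX\times\XX}e^{-H_A(x,u)/\eps}f(x)g(u)\,dx\,du\leq
\Gamma(1+N/2)(16\eps)^{N/2}\|f\|_2\|g\|_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Combine Lemma~\ref{l:pair} and Proposition~\ref{p:Nd}.

(ii)--(iii): Apply (i) to $1_E$ and $1_F$.

(iv): Write
$e^{-H_A/\eps}=\int_0^{+\infty}e^{-r}1_{S_A(r\eps)}\,dr$ and use (i).
\end{proof}

Since $H_{\Id}(x,u)=\|x-u\|^2/4$, the operator with kernel
$1_{S_{\Id}(\eps)}$ is the convolution with the indicator of a ball of
radius $2\sqrt\eps$. Thus
\begin{equation}
\label{e:id}
\nu\bigl(S_{\Id}(\eps)\bigr)=\omega_N(4\eps)^{N/2},
\end{equation}
and Theorem~\ref{t:main}(i) is an equality when $N=1$ and $A=\Id$. The
order $\eps^{N/2}$ is in fact attained at every scale by every
nondegenerate subdifferential.

\begin{proposition}
\label{p:low}
Let $\varphi\in\Gamma_0(\XX)$ be such that $\dom\varphi$ and
$\dom\varphi^*$ have nonempty interiors, and let $\eps>0$. Then
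$\nu(S_{\partial\varphi}(\eps))\geq\omega_N(\eps/(6N))^{N/2}$.
\end{proposition}
\begin{proof}
After subtracting an affine function, we may assume that
$0\in\intdom\varphi^*$ and that $\min\varphi=\varphi(x_0)=0$. Set
$\eta=\eps/3$. Then $K=\{\varphi\leq\eta\}$ is compact and convex, with
nonempty interior. John's theorem provides $c\in\XX$ and a centered
ellipsoid $B$ such that $c+B\subset K\subset c+NB$. Set
$F=(\eta/(2N))B^\circ$, where $B^\circ$ is the polar of $B$, and let
$u\in F$. Then $\pair{y-y'}{u}\leq\eta$ for all $y$ and $y'$ in $K$.

If $y\in\dom\varphi\smallsetminus K$, then $y=x_0+t(y'-x_0)$ with $t>1$
and $\varphi(y')=\eta$, so that
$\varphi(y)\geq t\eta\geq\pair{y-x_0}{u}$. It follows that
$\varphi^*(u)\leq\pair{x_0}{u}+\eta$. Hence
$H_{\partial\varphi}\leq L_\varphi\leq3\eta$ on $K\times F$, and
$\nu(S_{\partial\varphi}(\eps))\geq\sqrt{\lambda(K)\lambda(F)}
\geq\omega_N(\eta/(2N))^{N/2}$.
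\end{proof}

\begin{remark}
The arguments of this section have the following antecedents.
\begin{enumerate}
\item When $S\subset\RR\times\RR$ is the band between two increasing
graphs, $1_S$ is the kernel of a Hardy--Steklov operator. In that case
Lemma~\ref{l:1d} is, apart from the value of the constant, a form of the
boundedness criterion of Heinig and Sinnamon \cite{HS}.
\item The function \eqref{e:tau} is modeled on the cosmological time
function of Lorentzian geometry \cite{AGH}. The coordinatewise induction
is in the spirit of Knothe's method \cite{Kno}.
\end{enumerate}
\end{remark}

\section{Lower bounds on the Haraux function based on entropy}
\label{sec:4}

We now convert Theorem~\ref{t:main} into a lower bound on $H_A$. For the
second assertion below, we need Fathi's symmetrized Talagrand inequality,
a dual form of the functional Santal\'o inequality. We state it with the
squares expanded.

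\begin{lemma}[{\cite[Theorem~1.1]{Fathi}}]
\label{l:fathi}
Let $Y$ and $Z$ be square integrable random vectors in $\XX$ with finite
entropies, and suppose that $\EE Z=0$. Then
$h(Y)+h(Z)\leq N\ln(2\pi)+\sup\EE\pair{Y'}{Z'}$, where the supremum is
over all couplings $(Y',Z')$ of the laws of $Y$ and $Z$.
\end{lemma}

\begin{theorem}
\label{t:ent}
Let $A\colon\XX\to2^{\XX}$ be maximally monotone, and let $X$ and $U$ be
random vectors in $\XX$ such that $X$, $U$, and $(X,U)$ have finite
entropies. Set $\Sigma=h(X\mid U)+h(U\mid X)$. Then the following hold:
\begin{enumerate}
\item $\displaystyle
\EE H_A(X,U)\geq\frac{N}{32e\,\Gamma(1+N/2)^{2/N}}\,e^{\Sigma/N}
\geq\frac{e^{\Sigma/N}}{8\pi e}$.
\item Suppose that $(X,U)$ is square integrable and that $X$ or $U$ has a
log-concave density. Then
$\displaystyle\EE H_A(X,U)\geq\frac{N}{32\pi e}\,e^{\Sigma/N}$.
\end{enumerate}
\end{theorem}
\begin{proof}
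We may assume that $m=\EE H_A(X,U)$ is finite. Since $\gra A$ is null,
$m>0$. Let $\eps>0$.

(i): Let $\rho$, $\rho_1$, and $\rho_2$ be the densities of $(X,U)$, $X$,
and $U$. Jensen's inequality and Theorem~\ref{t:main}(iv), with
$f=\sqrt{\rho_1}$ and $g=\sqrt{\rho_2}$, give
\[
\frac{\Sigma}{2}-\frac{m}{\eps}
=\EE\ln\frac{e^{-H_A(X,U)/\eps}\sqrt{\rho_1(X)\rho_2(U)}}{\rho(X,U)}
\leq\ln\Gamma(1+N/2)+\frac N2\ln(16\eps).
\]
The choice $\eps=2m/N$ yields the first inequality. The second is an
equality for $N=1$. For $N\geq2$, it follows from the bound
$\Gamma(1+s)\leq s^s$, valid for $s\geq1$.

(ii): Since $H_{A^{-1}}(u,x)=H_A(x,u)$, we may assume that $U$ has density
$e^{-\psi}$, with $\psi\in\Gamma_0(\XX)$. Set $c(x)=\EE(U\mid X=x)$ and
$V=(U+c(X))/2$. Conditional Jensen's inequality yields
$\EE H_A(X,V)\leq m$ and $\EE\psi(V)\leq\EE\psi(U)=h(U)$. Gibbs'
inequality then gives $h(V)\leq h(U)$. Moreover,
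$h(X,V)=h(X,U)-N\ln2$, and $h(V)\geq h(X,V)-h(X)$ is finite. Therefore
\begin{equation}
\label{e:hV}
h(X\mid V)\geq h(X\mid U)-N\ln2.
\end{equation}
Fix $(x,u)$ and set $v=(u+c(x))/2$. Given $y$ and $u'$ in $\XX$, we apply
Lemma~\ref{l:pair} to the points $(x,(u+u')/2)$ and $(y,v)$. By convexity
of $H_A(x,\cdot)$, this gives
\[
\pair{y-x}{u'-c(x)}\leq2H_A(x,u)+2H_A(x,u')+4H_A(y,v).
\]
Now use Lemma~\ref{l:fathi}, with $Y$ distributed as $(X-x)/\eps$ given
$V=v$, and $Z$ distributed as $U-c(x)$ given $X=x$. For almost every value
$(x,u)$ of $(X,U)$, we obtain
\begin{multline*}
h(X\mid V=v)+h(U\mid X=x)\leq N\ln(2\pi\eps)\\
+\frac{2H_A(x,u)+2\,\EE(H_A(X,U)\mid X=x)+4\,\EE(H_A(X,V)\mid V=v)}{\eps}.
\end{multline*}
Integrating with respect to the law of $(X,U)$ and using \eqref{e:hV}, we
find that $\Sigma\leq N\ln(4\pi\eps)+8m/\eps$. It remains to take
$\eps=8m/N$.
\end{proof}

\begin{example}
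\label{ex:gauss}
Let $A=\Id$, let $G$ and $G'$ be independent standard Gaussian vectors,
and set $X=sG$ and $U=X+G'$, where $s>0$. Then $\EE H_A(X,U)=N/4$ and
$e^{\Sigma/N}=2\pi es/\sqrt{1+s^2}$. The ratio of these quantities tends
to $N/(8\pi e)$ as $s\to+\infty$. Thus Theorem~\ref{t:ent}(i) is sharp for
$N=1$, and Theorem~\ref{t:ent}(ii) is sharp up to a factor $4$ for every
$N$.
\end{example}

\begin{remark}
The closest results we know of concern the Fenchel--Young function.
\begin{enumerate}
\item Malamut and Sylvestre \cite[Propositions~3.2 and~3.5]{MS} bound its
mean from below in terms of $h(X,U)-h(X+U)$. In view of
Proposition~\ref{p:CM}, their argument extends to $H_A$. It is the
entropic counterpart of \eqref{e:old} and has the same limitation, as
$h(X+U)$ is not bounded above in terms of $h(X)$ and $h(U)$.
\item For compactly supported laws, the dynamical formulation of entropic
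transport (see \cite[Section~2.1]{MS}) implies that
$\EE L_\varphi(X,U)\geq Ne^{\Sigma/N}/(4\pi e)$. This constant is larger
than those of Theorem~\ref{t:ent}, but it concerns a larger function, and
the inequality does not imply ours even for subdifferentials. Indeed, for
$\varphi=-\ln$, we have $H_{\partial\varphi}(1,-s^2)=(1-s)^2\to1$ and
$L_\varphi(1,-s^2)=s^2-1-2\ln s\to+\infty$ as $s\downarrow0$.
\end{enumerate}
\end{remark}

\section{Exact asymptotics and extremal operators}
\label{sec:5}

Let $M$ be a matrix whose symmetric part $P$ is positive definite. Then
$\det M=\det P\det(\Id+K)$, where $K=P^{-1/2}(M-P)P^{-1/2}$ is skew. Hence
$\det M\geq\det P$, with equality only if $M=P$. This is the
Ostrowski--Taussky inequality. By continuity, for every maximally
monotone $A$,
\begin{equation}
\label{e:OT}
\sigma_A^2\leq\det A'\quad\text{on }D_A.
\end{equation}

\begin{lemma}
\label{l:area}
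Let $A\colon\XX\to2^{\XX}$ be maximally monotone, set $J=J_A$ and
$R=2J-\Id$, and let $\Phi\colon\XX\times\XX\to[0,+\infty[$ and
$G\colon\XX\to[0,+\infty[$ be Borel. Then the following hold:
\begin{enumerate}
\item $\int_{\XX}\Phi(Jp,p-Jp)\sqrt{\det(\Id-R'(p)^\top R'(p))}\,dp
=2^N\int_{D_A}\Phi(x,Ax)\sigma_A(x)\,dx$.
\item $\int_{D_A}G(Ax)\det A'(x)\,dx\leq\int_{\XX}G(u)\,du$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $J$ is Lipschitzian and $J^{-1}(x)=x+Ax$. The area formula
\cite[Section~2.10]{AFP} therefore yields
\begin{equation}
\label{e:area}
\int_{\XX}\Phi(Jp,p-Jp)\,|\det J'(p)|\,dp=\int_{D_A}\Phi(x,Ax)\,dx.
\end{equation}
In particular, for almost every $p$ such that $T=J'(p)$ is invertible,
$x=Jp$ lies in $D_A$. Differentiating the identity $J(y+v)=y$, where
$v\in Ay$, at such an $x$ gives $T(\Id+A'(x))=\Id$. Hence
\begin{equation}
\label{e:chain}
\Id-T=A'(x)T\quad\text{and}\quad
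\Id-R'(p)^\top R'(p)=2T^\top\bigl(A'(x)+A'(x)^\top\bigr)T.
\end{equation}

(i): Where $T$ is invertible, \eqref{e:chain} shows that the square root
equals $2^N|\det T|\,\sigma_A(Jp)$ almost everywhere. Where $T$ is
singular, the nonexpansive matrix $R'(p)$ has the eigenvalue $-1$, and the
square root vanishes. The claim thus follows from \eqref{e:area}.

(ii): By \eqref{e:area} and \eqref{e:chain}, the left-hand side is at
most $\int G(p-Jp)\,|\det(\Id-J'(p))|\,dp$. By \eqref{e:area} applied to
$A^{-1}$, this equals $\int_{D_{A^{-1}}}G(u)\,du$.
\end{proof}

\begin{theorem}
\label{t:lim}
Let $A\colon\XX\to2^{\XX}$ be maximally monotone, let $f$ and $g$ be in
$L^2(\XX)$, and set
$\Lambda_A(f,g)=\int_{D_A}f(x)g(Ax)\sigma_A(x)\,dx$. Then the following
hold:
\begin{enumerate}
\item The integral converges absolutely and
$|\Lambda_A(f,g)|\leq\|f\|_2\|g\|_2$.
\item $\displaystyle\lim_{\eps\downarrow0}\eps^{-N/2}
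\int_{S_A(\eps)}f(x)g(u)\,dx\,du=2^N\omega_N\Lambda_A(f,g)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Use the Cauchy--Schwarz inequality, \eqref{e:OT}, and
Lemma~\ref{l:area}(ii) with $G=g^2$.

(ii): By (i) and Theorem~\ref{t:main}(i), the bilinear forms involved are
uniformly bounded on $L^2(\XX)$. We may therefore assume that $f$ and $g$
are continuous with compact supports. Set $J=J_A$, $R=2J-\Id$, and
$t=\sqrt\eps$. We use the coordinates $(p,\xi)$ defined by
\[
x=Jp+t\xi,\qquad u=p-Jp-t\xi.
\]
Since $p=x+u$, Fubini's theorem gives $dx\,du=t^Ndp\,d\xi$. For fixed
$p$, set $R_t\eta=(R(p+2t\eta)-Rp)/(2t)$. This map is nonexpansive and
$R_t0=0$. The points of $\gra A$ are the pairs $(y,v)=(Jq,q-Jq)$ with
$q=p+2t\eta$ and $\eta\in\XX$. They satisfy $x-y=t(\xi-R_t\eta-\eta)$ and
$v-u=t(\xi-R_t\eta+\eta)$. Hence
\begin{equation}
\label{e:kt}
k_t(p,\xi):=\frac{H_A(x,u)}{t^2}
=\sup_{\eta\in\XX}\bigl(\|\xi-R_t\eta\|^2-\|\eta\|^2\bigr).
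\end{equation}
The choice $\eta=0$, which corresponds to Proposition~\ref{p:CM} with
$W=\Id$, gives $k_t(p,\xi)\geq\|\xi\|^2$. Thus
\begin{equation}
\label{e:resc}
\eps^{-N/2}\int_{S_A(\eps)}f(x)g(u)\,dx\,du
=\int_{\{k_t\leq1\}}f(Jp+t\xi)g(p-Jp-t\xi)\,dp\,d\xi,
\end{equation}
and only points with $p\in\supp f+\supp g$ and $\|\xi\|\leq1$ contribute.

Fix a point $p$ at which $R$ is differentiable, and set $M=R'(p)$. Then
$\|M\|\leq1$ and $R_t\to M$ uniformly on bounded sets. Let $k_0(p,\xi)$ be
the supremum in \eqref{e:kt} with $M$ in place of $R_t$. Clearly,
$\liminf_{t\downarrow0}k_t(p,\xi)\geq k_0(p,\xi)$. We distinguish two
cases.

First, suppose that $\|M\|=1$, and take a unit vector $\eta_0$ with
$\|M\eta_0\|=1$. Then
$\|\xi-sM\eta_0\|^2-s^2=\|\xi\|^2-2s\pair{\xi}{M\eta_0}$ for every
$s\in\RR$. Hence $k_t(p,\xi)\to+\infty$ for every $\xi$ outside a
hyperplane.

Next, suppose that $\|M\|<\theta<1$, and set $r=1/(1-\theta)$. For small
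$t$, we have $\|R_t\eta\|\leq\theta r=r-1$ whenever $\|\eta\|=r$. By
nonexpansiveness, $\|R_t\eta\|\leq\|\eta\|-1$ whenever $\|\eta\|\geq r$,
and the same is true of $M$. If $\|\xi\|\leq1$, such vectors $\eta$
contribute nonpositive terms to the suprema defining $k_t$ and $k_0$.
Both suprema can therefore be restricted to $\|\eta\|\leq r$, and
$k_t(p,\xi)\to k_0(p,\xi)$. A singular value decomposition of $M$ shows
that $k_0(p,\xi)=\pair{\xi}{(\Id-MM^\top)^{-1}\xi}$.

In both cases, the indicator of $\{k_t(p,\cdot)\leq1\}$ converges almost
everywhere to that of a set of volume
$\omega_N\sqrt{\det(\Id-M^\top M)}$. We conclude by dominated convergence
in \eqref{e:resc} and Lemma~\ref{l:area}(i).
\end{proof}

Let us identify the operators that maximize the limit. Recall that, given
two probability densities on $\XX$, there is an essentially unique
gradient of a convex function that pushes the first onto the second
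\cite{Bre,McC95}. It is called the \emph{Brenier map}.

\begin{theorem}
\label{t:eq}
Let $A\colon\XX\to2^{\XX}$ be maximally monotone, and let $f$ and $g$ be
nonnegative with $\|f\|_2=\|g\|_2=1$. Suppose that $\Omega=\{f>0\}$ is
open and convex. Then $\Lambda_A(f,g)=1$ if and only if $A$ coincides
almost everywhere on $\Omega$ with the Brenier map from $f^2$ to $g^2$.
\end{theorem}
\begin{proof}
Suppose that $A$ coincides with the Brenier map $\nabla\varphi$ almost
everywhere on $\Omega$. Then, almost everywhere on $\Omega$,
$A'=\nabla^2\varphi$ is symmetric and the Monge--Amp\`ere equation
$f^2=(g^2\circ\nabla\varphi)\det\nabla^2\varphi$ holds
\cite[Section~4]{McC97}. Hence $\Lambda_A(f,g)=\int f^2=1$.

Conversely, suppose that $\Lambda_A(f,g)=1$. Then every inequality in the
proof of Theorem~\ref{t:lim}(i) is an equality. Thus
$\Omega\smallsetminus D_A$ is null and
\begin{equation}
\label{e:MA}
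f^2=(g^2\circ A)\,\sigma_A^2=(g^2\circ A)\det A'\quad\text{a.e. on }D_A.
\end{equation}
By Lemma~\ref{l:area}(ii), the image of $f^2\lambda$ under $A$ is
dominated by $g^2\lambda$. Both are probability measures, so they are
equal. It also follows from \eqref{e:MA} that $\det A'=\sigma_A^2>0$
almost everywhere on $\Omega$. Hence $A'$ is symmetric almost everywhere
on $\Omega$.

It remains to show that $A$ is the gradient of a convex function on
$\Omega$. Since $\intdom A$ is convex and contains almost every point of
the open set $\Omega$, it contains $\Omega$. Therefore $A$ has locally
bounded variation on $\Omega$, and its distributional derivative $DA$
satisfies $\pair{e}{(DA)e}\geq0$ for every $e\in\XX$
\cite[Section~5]{AA}. The absolutely continuous part of $DA$ has density
$A'$ \cite[Theorem~3.83]{AFP}, which is symmetric. By Alberti's rank one
theorem \cite{Alb}, the density of the singular part with respect to its
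total variation has the form $ab^\top$ almost everywhere. The inequalities
$\pair{a}{e}\pair{b}{e}\geq0$, for all $e\in\XX$, force $a$ and $b$ to be
collinear, so the singular part is symmetric too. Thus $DA$ is symmetric
and positive semidefinite on the convex set $\Omega$, which proves the
claim.
\end{proof}

\begin{remark}
The pointwise inequality behind Theorem~\ref{t:lim}(i) and its equality
case appear in \cite[Proposition~3.3]{KMW}. For smooth densities,
\cite[Theorem~3.10]{KMW} shows that optimal maps maximize the associated
volume. The contribution of Theorem~\ref{t:lim}(ii) is to identify this
volume as the Minkowski content of $\gra A$ relative to the Haraux
function. Theorem~\ref{t:eq} shows that singular operators produce no
additional maximizers.
\end{remark}

In view of \eqref{e:id} and Theorem~\ref{t:lim}, one might expect the
identity to maximize $\nu(S_A(\eps))$ in every dimension, as it does for
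$N=1$. This fails for every $N\geq2$. Since
$H_{\gamma A}(x,\gamma u)=\gamma H_A(x,u)$ for $\gamma>0$, it is enough to
consider one value of $\eps$.

\begin{proposition}
\label{p:cex}
Suppose that $N\geq2$, write $x=(x_1,x_2,x'')\in\RR\times\RR\times
\RR^{N-2}$, and let $\eps=1/2$. Define $\varphi\in\Gamma_0(\XX)$ by
$\varphi(x)=-\ln(x_2-x_1^2/2)+\|x''\|^2/2$ if $x_2>x_1^2/2$, and
$\varphi(x)=+\infty$ otherwise. Then
$\nu(S_{\partial\varphi}(\eps))>\omega_N(4\eps)^{N/2}$.
\end{proposition}
\begin{proof}
We first compute $H_{\partial\varphi}$ at points
$x=(\xi,\xi^2/2+s,x'')$ and $u=(t\eta,-t,u'')$ with $s>0$ and $t>0$. In
the first two coordinates, the graph consists of the pairs
$y=(\zeta,\zeta^2/2+r)$, $v=(\zeta/r,-1/r)$ with $r>0$. Set
$a=\sqrt{st}$, $b=\sqrt{t/2}\,(\xi-\eta)$, and
$c=\sqrt{t/2}\,(\xi-\zeta)$. The contribution of these coordinates to
$\pair{x-y}{v-u}$ is
\[
1+a^2+b^2-\frac{a^2+c^2}{rt}-rt-(b-c)^2.
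\]
Maximizing over $r$ and $c$, we find that
$H_{\partial\varphi}(x,u)=\chi(a,b)+\|x''-u''\|^2/4$, where
\[
\chi(a,b)=1+a^2+b^2-\min_{c\in\RR}\bigl(2\sqrt{a^2+c^2}+(b-c)^2\bigr).
\]

Next, we estimate the area of the sublevel sets of the continuous
function $\chi$. Write $(a,b)=\varrho(\cos\alpha,\sin\alpha)$ with
$\varrho>0$ and $|\alpha|<\pi/2$. For every $\theta\in\RR$, we have
$\sqrt{a^2+c^2}\geq a\cos\theta+c\sin\theta$ and
$(b-c)^2\geq2(b-c)\sin\theta-\sin^2\theta$. Hence
\begin{equation}
\label{e:theta}
\chi(a,b)\leq1+\varrho^2-2\varrho\cos(\alpha-\theta)+\sin^2\theta.
\end{equation}
At $\theta=\alpha/2$, the right-hand side equals
$\chi_0(a,b)=(\varrho-\cos(\alpha/2))^2+2\sin^2(\alpha/2)$, and its
derivative in $\theta$ equals $2\sin(\alpha/2)(\cos(\alpha/2)-\varrho)$.
Thus $\chi\leq\chi_0$, with strict inequality unless $\alpha=0$ or
$\varrho=\cos(\alpha/2)$.

Let $0<\delta\leq1/2$. On $\{\chi_0\leq\delta\}$, we have
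$|\alpha|\leq\pi/3$ and $|\varrho-\cos(\alpha/2)|\leq1/\sqrt2$. This set
therefore lies in $Q=\left]1/16,2\right[\times\left]-2,2\right[$, and its
area is
\[
\int_{-\pi/2}^{\pi/2}2\cos(\alpha/2)
\sqrt{\bigl(\delta-2\sin^2(\alpha/2)\bigr)_+}\,d\alpha=\sqrt2\,\pi\delta.
\]
At all but four points of the curve $\{\chi_0=\delta\}$, we have
$\chi<\delta$ and $\partial\chi_0/\partial\varrho\neq0$. Consequently, the
set $G_\delta=Q\cap\{\chi\leq\delta\}$ satisfies
$\lambda(G_\delta)>\sqrt2\,\pi\delta$. Integrating over
$w\in\RR^{N-2}$ (evaluating at $w=0$ if $N=2$), we obtain
\[
\kappa:=2\sqrt2\int_{\|w\|^2<4\eps}
\lambda\bigl(G_{\eps-\|w\|^2/4}\bigr)\,dw
>\int_{\|w\|^2<4\eps}\pi\bigl(4\eps-\|w\|^2\bigr)\,dw
=\omega_N(4\eps)^{N/2}.
\]

Finally, we show that $\nu(S_{\partial\varphi}(\eps))\geq\kappa$. For
$n\geq2$, set
\begin{align*}
f(x)&=1/\sqrt s&&\text{if }s\in[1/(256n),4]\text{ and }
(\xi,x'')\in[-3,n+3]^{N-1},\\
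g(u)&=1/t&&\text{if }t\in[1,n]\text{ and }(\eta,u'')\in[0,n]^{N-1},
\end{align*}
and let both functions vanish elsewhere. Since $dx=ds\,d\xi\,dx''$ and
$du=t\,dt\,d\eta\,du''$, we have $\|f\|_2^2=(n+6)^{N-1}\ln(1024n)$ and
$\|g\|_2^2=n^{N-1}\ln n$. Fix $u$ with $g(u)\neq0$. Every $x$ such that
$(a,b)\in Q$ and $\|x''-u''\|^2<4\eps$ satisfies $f(x)\neq0$, and on this
set $f(x)\,ds\,d\xi=(2\sqrt2/t)\,da\,db$. Hence
$\int1_{S_{\partial\varphi}(\eps)}(x,u)f(x)\,dx\geq\kappa g(u)$. It
follows that $\nu(S_{\partial\varphi}(\eps))\geq\kappa\|g\|_2/\|f\|_2$,
which tends to $\kappa$ as $n\to+\infty$.
\end{proof}

\section{Applications to monotone inclusions}
\label{sec:6}

In \cite[Section~7]{CM}, the Haraux function serves as a merit function
for monotone inclusions, and it is shown to dominate various residuals.
Without an assumption such as strong monotonicity, a small residual gives
no rate for the distance to a solution. Our bounds provide such a rate in
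mean square when the right-hand side of the inclusion is random. The
device of freezing all but one coordinate of the perturbation comes from
the isolation lemma of \cite{MVV}. We use the convention
$\diam\varnothing=0$.

\begin{proposition}
\label{p:app}
Let $A\colon\XX\to2^{\XX}$ be maximally monotone, let $\eps>0$, and let
$C\subset\XX$ be a nonempty compact convex set whose projections onto the
coordinate axes have lengths $\ell_1,\dots,\ell_N$. For $u\in\XX$, set
$Z_\eps(u)=\{x\in C\mid H_A(x,u)\leq\eps\}$. Let $U$ be a random vector
with independent coordinates, each having a density bounded by $\beta$.
Then
\begin{equation}
\label{e:app}
\EE\bigl(\diam Z_\eps(U)\bigr)^2\leq16\,\beta\,\eps\sum_{i=1}^N\ell_i.
\end{equation}
\end{proposition}
\begin{proof}
The set $Z_\eps(u)$ is compact and convex, so its projection onto the
$i$th axis is an interval. Let $w_i(u)$ be its length. The functions $w_i$
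and $\diam Z_\eps(\cdot)$ are upper semicontinuous, and
$(\diam Z_\eps(u))^2\leq\sum_iw_i(u)^2$. Fix $i$ and $(u_j)_{j\neq i}$.
By Lemma~\ref{l:pair}, the closed set
$S=\{(x_i,u_i)\mid u_i\in\RR,\ x\in Z_\eps(u)\}$ is $4\eps$-monotone in
$\RR\times\RR$. Moreover,
$w_i(u)=\int1_S(x_i,u_i)1_{I}(x_i)\,dx_i$, where $I$ is the $i$th
projection of $C$. Proposition~\ref{p:Nd} therefore yields
$\int w_i(u)^2\,du_i\leq16\eps\ell_i$. By independence,
$\EE\,w_i(U)^2\leq16\beta\eps\ell_i$, and we sum over $i$.
\end{proof}

\begin{example}
In Proposition~\ref{p:app}, let $A=B+N_C$, where $B\colon\XX\to\XX$ is
monotone and continuous, and $N_C$ is the normal cone operator of $C$.
Then $u\in Ax$ is a variational inequality over $C$, which has a solution
for every $u$. For $x\in C$, $H_A(x,u)=\sup_{y\in C}\pair{x-y}{By-u}$ is
its dual gap function. Let $\overline X$ be a solution for the right-hand
side $U$, and let $X$ be any random point of $C$ with $H_A(X,U)\leq\eps$.
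Then
\[
\EE\|X-\overline X\|^2\leq16\,\beta\,\eps\sum_{i=1}^N\ell_i,
\]
whatever the operator $B$ and whatever method produced $X$.
\end{example}

\begin{example}
The bound \eqref{e:app} is sharp up to a factor $4$ in every dimension.
Take $C=[0,1]^N$, $A=N_C$, and $U$ uniform on $[-1/2,1/2]^N$, so that the
right-hand side is $16N\eps$. The set $Z_\eps(u)$ contains a vertex of
$C$ that maximizes $\pair{\cdot}{u}$, as well as the point of $C$ obtained
by moving its $i$th coordinate by $\min\{1,\eps/|u_i|\}$. Since
$\min_i|U_i|$ has density $2N(1-2r)^{N-1}$ on $[0,1/2]$, we obtain
\[
\liminf_{\eps\downarrow0}\frac{\EE(\diam Z_\eps(U))^2}{\eps}
\geq2N\int_0^{+\infty}\min\{1,r^{-2}\}\,dr=4N.
\]
\end{example}

\section{Conclusions and future directions}
\label{sec:7}

The Haraux functions of all maximally monotone operators on $\RR^N$ obey
a common lower bound in the mean, which requires no kernel and no
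resolvent. Their sublevel sets have a Minkowski content, and optimal
transport maps maximize it. Two questions remain open.
\begin{itemize}
\item Let $\kappa_N$ be the least constant such that
$\nu(S_A(\eps))\leq\kappa_N\eps^{N/2}$ for all $A$ and all $\eps$. We have
shown that $\kappa_1=4$ and that $2^N\omega_N<\kappa_N\leq4^N$ for
$N\geq2$. We do not know whether $\kappa_N\leq c^N\omega_N$ for some
absolute constant $c$. This would remove the log-concavity assumption
from Theorem~\ref{t:ent}(ii), at the price of an absolute factor.
\item The volume of \cite{KMW} is defined for general transportation
costs, whereas Proposition~\ref{p:Nd} uses the splitting of the scalar
product into coordinates. It would be of interest to know for which costs
a local version of \eqref{e:main} holds.
\end{itemize}

\end{document}
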